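\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfeta}{\bm\eta}
\newcommand{\teta}{\tilde{\bm\eta}}

\begin{document}

\title[Rough Twins of Max-Stable Processes]{Nowhere Differentiable Max-Stable Processes with the $d$-Variate Margins of Piecewise Smooth Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{afhz} studied differentiability in distribution of a max-stable process, a property of its bivariate margins. We show how far margins of a fixed dimension $d\ge2$ can go beyond it. For a stationary standard max-stable process $\bfeta$ with absolutely continuous paths, call the law of $-\eta_t'/\eta_t$ the slope law. If it has a finite mean, the bivariate margins already force absolute continuity. For every other possible slope law and every $d$, we construct two stationary sample continuous max-stable processes with identical $d$-variate margins: one is piecewise log-linear with this slope law, and the other is nowhere differentiable. For $d=2$ we also construct a pair in which one process has a $C^\infty$ generator and the other is not differentiable in probability at any point. Here the tails of the slope law can be kept below any given non-integrable survival function.
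\end{abstract}

\maketitle

\section{Introduction}

A \emph{standard max-stable process} (SMSP) is a process $\bfeta=(\eta_t)_{t\in[0,1]}$ with continuous paths and
\begin{equation}\label{eq:fidi}
P(\eta_{t_i}\le x_i,\ 1\le i\le d)=\exp\Bigl(-E\max_{1\le i\le d}|x_i|Z_{t_i}\Bigr),\qquad x_i\le0,\ t_i\in[0,1],\ d\in\N.
\end{equation}
The \emph{generator} $\bm Z$ has continuous paths, takes its values in a bounded interval $[0,m]$, and satisfies $E(Z_t)=1$. Up to a transformation of the margins, these are all the sample continuous max-stable processes with non-degenerate margins; see \citet{ghv} and \citet{afh}.

Write $\Delta_hX(t):=(X_{t+h}-X_t)/h$. A process is \emph{differentiable at $t$} in distribution, in probability, or almost surely if $\Delta_hX(t)$ has a finite limit in that sense as $h\to0$. \citet[Proposition 4.4]{afhz} proved that an SMSP is differentiable in distribution at $t$ if its generator is almost surely differentiable there. They found that the limit is distributed as $-\eta_t\zeta_t$ with $\zeta_t$ independent of $\eta_t$, and they computed the law $\F_t$ of $\zeta_t$. We call it the \emph{slope law}. They left open the conditions under which an SMSP is almost surely differentiable.

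If the entire law of the generator is available, the known distribution of the extremal function at $t$ gives a short answer (Proposition \ref{prop:local}). The subject of this paper is how much can be deduced from margins of a fixed dimension. These are what the argument of \citet{afhz} works with, and they are all that enters a pairwise or triplewise likelihood \citep{prs,gms}. We call two SMSPs \emph{$d$-twins} if all their $d$-variate margins coincide. Differentiability in distribution is shared by $2$-twins. By the Cauchy criterion, differentiability in probability is shared by $3$-twins.

In Section \ref{sec:slope} we observe that much more is shared if a stationary SMSP with absolutely continuous paths has a slope law with finite mean: all its $2$-twins are then absolutely continuous. Our two main results show that this moment condition is sharp.

In Section \ref{sec:as} we take any possible slope law without a finite mean, and any $d$. We construct a stationary piecewise log-linear SMSP with this slope law that has a nowhere differentiable $d$-twin (Theorem \ref{thm:as}). In particular, no condition on margins of bounded dimension is necessary and sufficient for almost sure differentiability.

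In Section \ref{sec:prob} we construct a stationary SMSP with a $C^\infty$ generator that has a $2$-twin without a derivative in probability at any point (Theorem \ref{thm:prob}). The tails of the slope law can be kept below any non-integrable survival function, for example one of order $1/(x\log x)$. So the bivariate margins of an SMSP with a smooth generator guarantee the mode of convergence obtained by \citet{afhz}, but not the next stronger one. Both theorems assert the existence of a pair; we do not claim that every SMSP with a non-integrable slope law has a rough twin.

The closest earlier result for max-stable processes that we know is due to \citet{sbs}. They exhibit processes with very different paths, among them Brown--Resnick and moving maxima processes, that have the same tail correlation function. This matches one number for each pair of sites, whereas we match the full $d$-variate laws. Outside extreme value theory, \citet{fwy} constructed non-Brownian processes with the $d$-variate margins of Brownian motion. Following \citet{gilat}, \citet{pitman} constructed two martingales with the same univariate margins, of which one converges almost surely and the other does not converge in probability. Since dyadic difference quotients form a martingale, Theorem \ref{thm:prob} is in the spirit of his example. The additional difficulty is that the laws must agree exactly at a continuum of lags.

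Processes are set in bold face, and $=_D$ denotes equality in distribution. A process on $[0,1]$ is stationary if its finite dimensional distributions are invariant under shifts within $[0,1]$. Derivatives at the endpoints are one-sided. A piecewise linear function is continuous and has finitely many pieces in each bounded interval. We write a.s.\ for almost surely and rv for random variable.

\section{Differentiability and the Slope Law}\label{sec:slope}

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process, and let $\bm Z^{(1)},\bm Z^{(2)},\dots$ be copies of $\bm Z$, independent of each other and of these points. As in \citet{dehaan}, we may assume that
\begin{equation}\label{eq:rep}
-1/\eta_t=\max_{i\ge1}Z^{(i)}_t/\Gamma_i,\qquad t\in[0,1].
\end{equation}
Every $t$ has a neighborhood on which $\bm Z$ is positive with positive probability. By compactness, the right-hand side is a.s.\ bounded away from zero. Since $m/\Gamma_i\to0$, \emph{a.s.\ finitely many indices suffice in \eqref{eq:rep}, simultaneously for all $t$.}

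We use the following result of \citet[Proposition 4.2]{dem}; see also \citet[Proposition 1]{deo}. For fixed $t$, the maximum in \eqref{eq:rep} is a.s.\ attained at a single index $I$. The process $\bm Z^*:=\bm Z^{(I)}/Z^{(I)}_t$ is independent of $\eta_t$, and its law is that of $\bm Z/Z_t$ under the measure $Z_t\,dP$.

\begin{prop}\label{prop:local}
An SMSP $\bfeta$ with generator $\bm Z$ is differentiable at $t$ a.s.\ (in probability) if and only if, on the event $\{Z_t>0\}$, the quotient $\Delta_hZ(t)$ converges a.s.\ (in probability) to a finite limit $Z_t'$. In this case $\zeta_t:=-\eta_t'/\eta_t$ is independent of $\eta_t$ and has the law
\begin{equation}\label{eq:slope}
\F_t(A)=E\bigl(Z_t\,1_{\{Z_t>0,\ Z_t'/Z_t\in A\}}\bigr).
\end{equation}
\end{prop}

\begin{proof}
Only finitely many continuous functions compete in \eqref{eq:rep}, and there is no tie at $t$. Hence $\bfeta=\eta_t/\bm Z^*$ in a random neighborhood of $t$. A.s., for all small $|h|$,
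\begin{equation}\label{eq:local}
\Delta_h\eta(t)=-\eta_t\,\Delta_hZ^*(t)/Z^*_{t+h}.
\end{equation}
As $Z^*_{t+h}\to1$, all assertions follow from the joint law of $\eta_t$ and $\bm Z^*$.
\end{proof}

The next result rests on a standard martingale argument.

\begin{prop}\label{prop:rigid}
Let $\bfeta$ be a stationary SMSP with a.s.\ absolutely continuous paths. Then $\bfeta$ is a.s.\ differentiable at each $t$, the slope law $\F=\F_t$ does not depend on $t$, and
\begin{equation}\label{eq:balance}
\int x^+\,\F(dx)=\int x^-\,\F(dx)\in[0,\infty].
\end{equation}
If this number is finite, then every $2$-twin of $\bfeta$ has a.s.\ absolutely continuous paths, and every stationary $2$-twin is a.s.\ differentiable at each $t$.
\end{prop}

\begin{proof}
Fubini's theorem gives a.s.\ differentiability at almost every $t$. Stationarity extends this to every $t$ and shows that $\F_t$ is constant. By Proposition \ref{prop:local}, $E(\eta_t')^\pm=\int x^\pm\,\F(dx)$. Taking expectations in
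\[
\eta_0+\int_0^1(\eta_t')^+\,dt=\eta_1+\int_0^1(\eta_t')^-\,dt
\]
yields \eqref{eq:balance}.

Suppose that \eqref{eq:balance} is finite, and let $\teta$ be a $2$-twin. Let $M_n(t)$ and $\tilde M_n(t)$ be the difference quotients of $\bfeta$ and $\teta$ over the dyadic interval of length $2^{-n}$ that contains $t$. Both sequences are martingales under $P\otimes dt$, and $M_n=_D\tilde M_n$ for each $n$. The $M_n$ are conditional expectations of the integrable function $\eta'$, so they are uniformly integrable. Hence so are the $\tilde M_n$, and they converge in $L^1$ to some $\tilde M$. Therefore $\tilde\eta_t-\tilde\eta_0=\int_0^t\tilde M(s)\,ds$ a.s., first for dyadic $t$ and then, by continuity, for all $t$. If $\teta$ is stationary, the first part applies to it.
\end{proof}

\section{Nowhere Differentiable Twins}\label{sec:as}

By \eqref{eq:balance}, a slope law without a finite mean has infinite mean on both half-lines. Every such law is the slope law of a process with a rough twin.

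\begin{theorem}\label{thm:as}
Let $F$ be a probability measure on $\R$ with $\int x^+\,dF=\int x^-\,dF=\infty$. Let $d\ge2$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. There are stationary $d$-twins $\bfeta$, $\teta$ with the following properties.
\begin{itemize}
\item[(i)] The paths of $\log(-\bfeta)$ are a.s.\ piecewise linear, and $\bfeta$ has slope law $F$.
\item[(ii)] With probability one,
\[
\limsup_{s\to t}\frac{|\tilde\eta_s-\tilde\eta_t|}{\omega(|s-t|)}=\infty\qquad\text{for all }t\in[0,1].
\]
\end{itemize}
\end{theorem}

With $\omega(h)=h$, the paths of $\teta$ are nowhere differentiable. Nevertheless $\teta$ is differentiable in distribution at every point, and in probability if $d\ge3$.

We shall add spikes to a zigzag on finer and finer scales, at places selected by the following lemma. It is a known consequence of the unbounded approximate degree of the Boolean OR function; see \citet{ns} and \citet{bivw}. We include a short proof.

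\begin{lemma}\label{lem:or}
For $d\in\N$ and $\delta>0$ there are $N\in\N$ and random subsets $\Theta,\tilde\Theta$ of $\{1,\dots,N\}$ such that $P(\Theta\ne\emptyset)\le\delta$, $P(\tilde\Theta\ne\emptyset)=1$, and $\Theta\cap J=_D\tilde\Theta\cap J$ whenever $|J|\le d$.
\end{lemma}

\begin{proof}
For $n\ge2$ put $N:=dn$, $\mathcal N:=\{0,1,n,2n,\dots,dn\}$, and
\[
c_k:=\prod_{l\in\mathcal N\setminus\{k\}}(l-k)^{-1},\qquad k\in\mathcal N.
\]
Up to sign, $\sum_kc_kp(k)$ is a divided difference of order $d+1$, so it vanishes for polynomials $p$ of degree at most $d$. Thus rvs $K$ and $\tilde K$ with probabilities proportional to $c_k^+$ and $c_k^-$ have the same first $d$ moments. We have $c_0=1/(d!\,n^d)$, $c_1<0$, and $c_k=O(n^{-d-1})$ for $k\ge n$. Hence $\tilde K\ne0$, and $P(K\ne0)\le\delta$ if $n$ is large.

Let $\Theta$ and $\tilde\Theta$ be uniformly chosen subsets of sizes $K$ and $\tilde K$. For $|J|\le d$,
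\[
P(J\subset\Theta)=E\tbinom{K}{|J|}\big/\tbinom{N}{|J|}=P(J\subset\tilde\Theta),
\]
and inclusion--exclusion completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
\emph{Step 1: scales and slopes.} Let $u,v:(0,\infty)\to(0,\infty)$ be the generalized inverses of $x\mapsto\int_{(0,x]}y\,F(dy)$ and $x\mapsto\int_{[-x,0)}|y|\,F(dy)$. They are finite by assumption, nondecreasing and unbounded. For Borel sets $A$,
\begin{equation}\label{eq:uv}
\int_0^\infty\Bigl(\frac{1_A(u(r))}{u(r)}+\frac{1_A(-v(r))}{v(r)}\Bigr)dr=F(A\setminus\{0\}).
\end{equation}
Put $w_0:=L_0:=1$. For $j\ge1$ take $N_j,\Theta_j,\tilde\Theta_j$ from Lemma \ref{lem:or} with $\delta=2^{-j}$. Choose $\ell_j>0$ with
\begin{equation}\label{eq:ell}
w_{j-1}/\ell_j\in\N,\qquad 4L_{j-1}\ell_j\le2^{-j},\qquad j\,\omega(2\ell_j)\le2^{-j},
\end{equation}
and put $w_j:=\ell_j/N_j$. Choose a compact interval $J_j\subset(0,\infty)$ of length $2/w_j$ on which $\min(u,v)\ge4/w_j$, and put $L_j:=\sup_{J_j}\max(u,v)$. Note that $4/w_j\ge2L_{j-1}$, so $L_j\uparrow\infty$.

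\emph{Step 2: one pair of generators.} Let $F^*$ be a probability measure with $F^*\ge2^{-n}F$ for some $n\ge0$, and define $u^*,v^*$ from $F^*$ as above.

We first define a process $\bm B$ on $\R$. With probability $F^*(\{0\})$ it is zero. Otherwise draw $r$ with density proportional to $1/u^*+1/v^*$, and let $\bm B$ be the periodic zigzag between $0$ and $1$ with slopes $u^*(r)$ and $-v^*(r)$ and a uniform phase. By \eqref{eq:uv} for $F^*$, the law of $B_0'$ is $F^*$. Now condition on the event $\{\bm B=0\text{ or }r\le r_0\}$, with $r_0$ so large that it has probability at least $1/2$. The conditioned process, again called $\bm B$, is stationary and satisfies $P(B_0'\in\cdot)\le2F^*$. Its paths are $L_{j_0}$-Lipschitz for some fixed $j_0\ge n$.

Let $V$ be uniform on $[0,1]$ and $R_j$ uniform on $J_j$. Take $\bm B$, $V$ and all the $R_j$ and $\Theta_j$ independent. The \emph{slots of level $j$} are the intervals $V+w_j[i-1,i)$, $i\in\Z$. Such a slot is \emph{active} if $i$ is congruent modulo $N_j$ to an element of $\Theta_j$. Put $\bm X^{j_0}:=\bm B$. For $j>j_0$ and $t$ in an active slot of level $j$ with midpoint $\tau$, put
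\[
X^j_t:=\max\bigl(X^{j-1}_t,\ X^{j-1}_\tau+2^{-j}-u(R_j)(\tau-t)^+-v(R_j)(t-\tau)^+\bigr).
\]
Elsewhere put $X^j_t:=X^{j-1}_t$.

Suppose that $\bm X^{j-1}$ is $L_{j-1}$-Lipschitz. Since $u(R_j),v(R_j)\ge2L_{j-1}$, we have $0\le\bm X^j-\bm X^{j-1}\le2^{-j}$, and the difference vanishes unless
\begin{equation}\label{eq:spike}
\tau-2^{1-j}/u(R_j)<t<\tau+2^{1-j}/v(R_j).
\end{equation}
This interval lies in the interior of its slot and has length at most $2^{-j}w_j$. By induction, each $\bm X^j$ is piecewise linear and $L_j$-Lipschitz. The uniform limit $\bm X$ is continuous with values in $[0,2]$. The pattern of slots has period $1$ and a uniform phase, so $\bm X$ and all the $\bm X^j$ are stationary. Define $\tilde{\bm X}$ in the same way from the $\tilde\Theta_j$.

The slots of successive levels are nested. Hence, given $\bm B$, $V$ and the $R_j$, the value $X_t$ is determined by the status of the slots that contain $t$, one at each level. By Lemma \ref{lem:or} and the independence of the levels, $\bm X$ and $\tilde{\bm X}$ have the same $d$-variate margins.

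By the Borel--Cantelli lemma, a.s.\ only finitely many $\Theta_j$ are non-empty, so $\bm X$ is piecewise linear. By stationarity, all the $\bm X^j$ are a.s.\ differentiable at $0$. If $X^j_0=X^{j-1}_0$, the two derivatives agree, because $\bm X^j\ge\bm X^{j-1}$. Thus either $X_0'=B_0'$, or $0$ lies in an interval \eqref{eq:spike} of some level $j$, with $X_0'=u(R_j)$ if $0<\tau$ and $X_0'=-v(R_j)$ if $0>\tau$. Averaging over $V$ and $R_j$ and using \eqref{eq:uv}, we obtain
\begin{align*}
P(X_0'\in A)&\le2F^*(A)+\sum_{j>j_0}\frac{w_j}2\int_{J_j}\frac{2^{1-j}}{w_j}\Bigl(\frac{1_A(u(r))}{u(r)}+\frac{1_A(-v(r))}{v(r)}\Bigr)dr\\
&\le2F^*(A)+2^{-j_0}F(A)\le3F^*(A).
\end{align*}
Therefore $e^{\bm X}/E(e^{X_0})$ and $e^{\tilde{\bm X}}/E(e^{X_0})$ are stationary generators, bounded by $e^2$, with the same $d$-variate margins. The law $G$ that \eqref{eq:slope} assigns to the first one satisfies $G\le3e^2F^*\le25F^*$.

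\emph{Step 3: exhausting $F$.} Put $F_0:=F$. Given a probability measure $F_n\ge2^{-n}F$, apply Step 2 to $F^*=F_n$ and call the resulting law $G_n$. Then $F_{n+1}:=(50F_n-G_n)/49$ is a probability measure with $F_{n+1}\ge F_n/2$, so the recursion continues. It yields
\[
F=\sum_{n\ge0}p_nG_n,\qquad p_n:=\frac1{50}\Bigl(\frac{49}{50}\Bigr)^n.
\]
Let $\bm Z$ and $\tilde{\bm Z}$ be the mixtures of the corresponding generators with weights $p_n$. By \eqref{eq:fidi} they generate stationary $d$-twins $\bfeta$, $\teta$. By \eqref{eq:rep}, $-\log(-\bfeta)$ is a maximum of finitely many piecewise linear functions. As \eqref{eq:slope} is linear in the law of the generator, the slope law is $F$. This proves (i).

\emph{Step 4: roughness.} By \eqref{eq:rep}, a.s.\ $f:=-\log(-\teta)=\max(f_1,\dots,f_k)$, where each $f_i$ is a constant plus a path of one of the processes $\tilde{\bm X}$. Let $f_i^j$ be its approximation of level $j$, which is defined for all large $j$.

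Fix $t\in[0,1]$, a large $j$, and a closed interval $I\subset[0,1]$ of length $2\ell_j$ containing $t$. For $l\ge j$, the set $I\cap\{f_i^l\ne f_i^{l-1}\}$ has measure at most $2^{-l}(|I|+2w_l)\le2^{1-l}|I|$. Once $k2^{2-j}<1$, there is therefore a point $s\in I$ with $f_i(s)=f_i^{j-1}(s)$ for all $i$. Choose $i$ with $f(s)=f_i(s)$. The midpoints of the active slots of level $j$ of $f_i$ form a non-empty set of period $\ell_j$, so $I$ contains one of them, say $\tau$. By \eqref{eq:ell},
\[
f(\tau)\ge f_i^{j-1}(\tau)+2^{-j}\ge f(s)-2\ell_jL_{j-1}+2^{-j}\ge f(s)+2^{-j-1}.
\]
Hence one of $f(s)$ and $f(\tau)$ differs from $f(t)$ by at least $2^{-j-2}\ge j\,\omega(2\ell_j)/4$. Since $\teta=-e^{-f}$ and $f$ is bounded, (ii) follows as $j\to\infty$.
\end{proof}

Proposition \ref{prop:rigid} and Theorem \ref{thm:as} combine to an exact criterion.

\begin{cor}
Let $F$ be the slope law of some stationary SMSP with a.s.\ absolutely continuous paths, and let $d\ge2$. The following are equivalent.
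\begin{itemize}
\item[(i)] $\int|x|\,F(dx)<\infty$.
\item[(ii)] For every such SMSP with slope law $F$, all stationary $d$-twins are a.s.\ differentiable at each $t$.
\end{itemize}
\end{cor}

\section{Twins Without a Derivative in Probability}\label{sec:prob}

The spikes of Section \ref{sec:as} are thin: a fixed point lies in only finitely many of them. To destroy convergence in probability, we now reverse the slope at a typical point on infinitely many scales. This can be hidden only from margins of dimension $d\le2$.

\begin{theorem}\label{thm:prob}
Let $W$ be a rv with values in $[0,\infty)$ and $E(W)=\infty$. There are stationary $2$-twins $\bfeta$, $\teta$ and numbers $h_n\downarrow0$ with the following properties.
\begin{itemize}
\item[(i)] The process $\bfeta$ has a generator with $C^\infty$ paths and values in $[1/2,3/2]$. Its slope law satisfies $\F(\R\setminus[-x,x])\le P(W>x)$ for all $x\ge2$.
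\item[(ii)] For each $t\in[0,1)$, the sequence $(-1)^n\Delta_{h_n}\tilde\eta(t)$ converges a.s.\ to a finite non-zero limit. The same holds with $-h_n$ for $t\in(0,1]$.
\end{itemize}
In particular, $\teta$ is differentiable in distribution at every point and differentiable in probability at none.
\end{theorem}

By Proposition \ref{prop:local}, no generator of $\teta$ is a.s.\ differentiable at any point. Thus the sufficient condition of \citet[Proposition 4.4]{afhz} is not necessary.

The twins are built from random time changes. Let $\mathcal S$ be the class of continuous processes $\bm T=(T_t)_{t\in\R}$ with $T_0=0$ and stationary increments. Let $\mathcal S(K)$ consist of those with $C^\infty$ paths and $|T'|\le K$. Write $\bm T\sim\tilde{\bm T}$ if $|T_h|=_D|\tilde T_h|$ for all $h>0$. This then holds for all $h\in\R$, as $T_{-h}=_D-T_h$.

We look for a pair $\bm T\sim\tilde{\bm T}$ such that, with high probability, $\bm T$ is linear, while $\tilde{\bm T}$ stays near the identity but has slope near $-1$. We first construct such a pair up to a small error, and then remove the error.

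For $\bm S,\tilde{\bm S}\in\mathcal S(K)$, let $\nu_h$ be the symmetrized law of $S_h/h$ minus that of $\tilde S_h/h$. Here symmetrizing means multiplying by an independent random sign. Let $\|\nu_h\|$ be the supremum of $\int g\,d\nu_h$ over all $1$-Lipschitz functions $g$; it suffices to take even $g$. We measure the error by
\[
\rho(\bm S,\tilde{\bm S}):=\int_0^\infty\|\nu_h\|\,\frac{dh}h.
\]

\begin{lemma}\label{lem:approx}
For each integer $k\ge6$ and each $\eps>0$ there are $\bm S,\tilde{\bm S}\in\mathcal S(2k+1)$ with $\rho(\bm S,\tilde{\bm S})\le\eps$ and
\[
P(S_t=t\text{ for all }t)\ge1-\frac4k,\qquad P(\tilde S_0'=-1)\ge1-\frac2k,\qquad\sup_t|\tilde S_t-t|\le\eps.
\]
\end{lemma}

\begin{proof}
The process $\tilde{\bm S}$ will reverse its slope on one randomly chosen scale, and $\bm S$ on all these scales or on none.

Put $J:=[1/k,1-1/k]$ and $q:=1-2/k$. Choose $N$ with $Q:=\sum_{i=1}^Nq^{i-1}\ge k/4$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $J$ and to $0$ near the endpoints, with $|\chi'|\le2k$. Let $\sigma$ be the $1$-periodic extension of $(1-2t)\chi(t)$. Then $|\sigma|\le1$, $|1+\sigma'|\le2k+1$, and $1+\sigma'=-1$ on $J$.

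Start with $y_0(t):=t$ and $A_0:=\R$. For $i=1,\dots,N$ choose $r_i$ with $1/r_i\in\N$ such that $A_{i-1}$ is a union of cells $r_i[l,l+1]$, $l\in\Z$. Put
\begin{gather*}
z_i(t):=t+r_i\sigma(t/r_i),\qquad A_i:=A_{i-1}\cap r_i(J+\Z),\\
y_i(t):=y_{i-1}(t)+(-1)^{i-1}1_{A_{i-1}}(t)\,r_i\sigma(t/r_i).
\end{gather*}
The set $A_i$ has period $1$. In each period it has measure $q^i$ and consists of finitely many closed intervals with rational endpoints, so $r_{i+1}$ can be chosen arbitrarily small. By induction, $y_i$ is smooth, $|y_i'|\le2k+1$, $y_i'=(-1)^{i-1}z_i'$ on $A_{i-1}$, and $y_i'=(-1)^i$ on $A_i$.

Fix $h>0$ and an even $1$-Lipschitz function $g$, and write $\langle y\rangle:=\int_0^1g(\Delta_hy(t))\,dt$. Since $\Delta_hz_i$ has period $r_i$,
\begin{align*}
e_i&:=\langle y_i\rangle-\langle y_{i-1}\rangle-q^{i-1}\bigl(\langle z_i\rangle-g(1)\bigr)\\
&=\int_0^1\Bigl[g(\Delta_hy_i)-g(\Delta_hy_{i-1})-1_{A_{i-1}}\cdot\bigl(g(\Delta_hz_i)-g(1)\bigr)\Bigr]dt.
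\end{align*}
The modulus of the integrand is at most $4r_i/h$, and also at most $4k+2$. Because $g$ is even, the integrand vanishes unless $[t,t+h]$ contains a boundary point of $A_{i-1}$. Hence $|e_i|\le\min(4r_i/h,C_ih)$, where $C_i$ depends only on $k$ and $A_{i-1}$. The integral of this bound against $dh/h$ is $4\sqrt{C_ir_i}$. Choose each $r_i\le\eps/2$ so that this is at most $\eps/N$. Summation over $i$ gives
\begin{equation}\label{eq:tele}
\frac1Q\langle y_N\rangle+\Bigl(1-\frac1Q\Bigr)\langle y_0\rangle-\sum_{i=1}^N\frac{q^{i-1}}Q\langle z_i\rangle=\frac1Q\sum_{i=1}^Ne_i.
\end{equation}

Let $y=y_N$ with probability $1/Q$ and $y=y_0$ otherwise. Let $z=z_i$ with probability $q^{i-1}/Q$. With an independent $V$, uniform on $[0,1]$, put $S_t:=y(V+t)-y(V)$ and $\tilde S_t:=z(V+t)-z(V)$. These processes have stationary increments, since $y'$ and $z'$ have period $1$. Equation \eqref{eq:tele} yields $\rho(\bm S,\tilde{\bm S})\le\eps$. The other assertions follow from $Q\ge k/4$, $|J|=q$ and $2r_i\le\eps$.
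\end{proof}

The next lemma produces a prescribed change in the laws of the increments at lags in $[5,6]$, and no change at any other lag. Fix a smooth function $\beta\ge0$ with support in $[5,6]$ and $\int\beta(h)\,dh/h=1$. Let $\mathcal G$ be the space of even $C^\infty$ functions $g$ with support in $[-1,1]$ and $\int g=0$.

\begin{lemma}\label{lem:real}
There are a constant $c_0\ge1$, laws $P_n^+,P_n^-$ of processes in $\mathcal S(c_0)$, and linear functionals $a_n$ on $\mathcal G$, $n\in\N$, such that $\sum_n|a_n(g)|\le c_0\|g\|_{C^7}$ and
\[
\sum_na_n(g)\,(P_n^+-P_n^-)(T_h/h\in dx)=\beta(h)g(x)\,dx,\qquad h>0,\ g\in\mathcal G.
\]
\end{lemma}

\begin{proof}
Since $\int g(x)\,dx=\int xg(x)\,dx=0$, we have $g=G''$ for a unique $G$ with support in $[-1,1]$. Put $w(h,z):=\beta(h)\,h\,G(z/h)$. Fix a smooth probability density $\chi$ with support in $[2,3]$. The function
\[
\Psi(s,x,t,y):=\chi(s)\chi(x)\,w(t-s,y-x)
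\]
is smooth, has support in $[2,3]^2\times[7,9]\times[-4,9]$, and satisfies $\|\Psi\|_{C^7}=O(\|g\|_{C^7})$.

Expand $\Psi$ on $[-10,10]^4$ in products of sines and cosines. Multiply the series by fixed cutoffs in $(s,x)$ and in $(t,y)$ that equal $1$ on $[2,3]^2$ and on $[7,9]\times[-4,9]$. This gives
\[
\Psi(s,x,t,y)=\sum_nb_n(g)A_n(s,x)B_n(t,y),
\]
where the $b_n$ are linear and the smooth functions $A_n$, $B_n$ do not depend on $g$. We may take their supports compact in $(1,4)\times(-10,10)$ and $(6,10)\times(-10,10)$, respectively. Normalize $A_n$ and $B_n$ so that their first partial derivatives are bounded by $1/2$. At frequency $\lambda\in\Z^4$ this multiplies the Fourier coefficient, which is $O(\|g\|_{C^7}(1+|\lambda|)^{-7})$, by $O((1+|\lambda|)^2)$. Hence $\sum_n|b_n(g)|=O(\|g\|_{C^7})$.

Fix $n$. Let $U_1,U_2$ be uniform on $[-10,10]$ and $\epsilon_1$ a symmetric random sign, all independent. Put $\epsilon_2:=\epsilon_1$ for $P_n^+$ and $\epsilon_2:=-\epsilon_1$ for $P_n^-$. Define $\alpha_1(s)$ and $\alpha_2(t)$ by
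\[
\alpha_1+\epsilon_1A_n(s,\alpha_1)=U_1,\qquad\alpha_2+\epsilon_2B_n(t,\alpha_2)=U_2.
\]
The left-hand sides are increasing diffeomorphisms of $[-10,10]$. By the implicit function theorem, $\alpha_1$ and $\alpha_2$ are smooth with $|\alpha_i|\le10$ and $|\alpha_i'|\le1$. Fix smooth functions $\theta_1,\theta_2$ with compact supports in $(0,5)$ and $(5,11)$ that equal $1$ on $[1,4]$ and $[6,10]$, respectively. Let $\bm X$ consist of independent copies of $\theta_1\alpha_1+\theta_2\alpha_2$, translated to the blocks $11j+[0,11)$, $j\in\Z$. Let $P_n^\pm$ be the law of $T_t:=X_{V+t}-X_V$, where $V$ is independent and uniform on $[0,11]$. These processes belong to $\mathcal S(c_0)$ for a sufficiently large absolute constant $c_0$.

Within the first block, $X_s$ involves $\epsilon_1$ only if $s\in[1,4]$, and $\epsilon_2$ only if $s\in[6,10]$. Each sign is symmetric, and different blocks are independent. So for $s\in[0,11)$ and $t>s$, the law of $(X_s,X_t)$ is the same in both cases unless $s\in[1,4]$ and $t\in[6,10]$. For such $s$ and $t$, its density on $[-10,10]^2$ is
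\[
\bigl(1\pm\partial_xA_n(s,x)\,\partial_yB_n(t,y)\bigr)/400.
\]
For a smooth test function $\phi$, averaging over $V$ and integrating by parts in $x$ and $y$ gives
\[
\int\phi(T_h)\,d(P_n^+-P_n^-)=-\frac1{2200}\iiint\phi''(y-x)A_n(s,x)B_n(s+h,y)\,ds\,dx\,dy.
\]
Multiply by $a_n(g):=-2200\,b_n(g)$ and sum over $n$. The right-hand side becomes
\[
\int\phi''(z)\,w(h,z)\,dz=\beta(h)\int\phi(hx)g(x)\,dx.
\]
Enlarging $c_0$ if necessary completes the proof.
\end{proof}

\begin{lemma}\label{lem:exact}
There is a constant $c\ge1$ such that for each integer $k\ge6$ there are $\bm T\sim\tilde{\bm T}$ in $\mathcal S(ck)$, with $\tilde T_0'\ne0$ a.s., for which each of the following events has probability at least $1-5/k$:
\begin{itemize}
\item[(a)] $\bm T$ is linear, and $|T_0'-1|\le1/k$;
\item[(b)] $|\tilde T_t-t|\le(1+|t|)/k$ for all $t$, and $|\tilde T_0'+1|\le1/k$.
\end{itemize}
\end{lemma}

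\begin{proof}
Fix a smooth even density $p$ with support in $[-1/(2k),1/(2k)]$. Take $\bm S,\tilde{\bm S}$ from Lemma \ref{lem:approx}, with $\eps$ to be chosen. Let $C$ and $R$ have the densities $p$ and $\beta(r)/r$, independently of each other and of these processes. Put
\[
S^*_t:=RS_{t/R}+Ct,\qquad\tilde S^*_t:=R\tilde S_{t/R}+Ct.
\]
Since $C$ is symmetric, the symmetrized law of $S^*_h/h$ minus that of $\tilde S^*_h/h$ has the density
\begin{equation}\label{eq:error}
x\mapsto E\bigl((p*\nu_{h/R})(x)\bigr)=\int_0^\infty\beta(h/u)\,(p*\nu_u)(x)\,\frac{du}u.
\end{equation}

Let $K:=2k+2$ and $g_u(x):=K(p*\nu_u)(Kx)$. Then $g_u\in\mathcal G$. All derivatives of $p$ are Lipschitz, so $\|g_u\|_{C^7}\le C_k\|\nu_u\|$ with $C_k$ independent of $\eps$. For the same reason $u\mapsto g_u$ is continuous in $C^7$. Let $P^\pm_{n,u}$ be the law of $t\mapsto KuT_{t/u}$ under $P_n^\pm$, and put
\[
\mu^\pm:=\int_0^\infty\sum_n\bigl(a_n(g_u)^+P^\pm_{n,u}+a_n(g_u)^-P^\mp_{n,u}\bigr)\frac{du}u.
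\]
These two measures have the same mass $\kappa\le c_0C_k\eps$. By Lemma \ref{lem:real}, the image of $\mu^+-\mu^-$ under $T\mapsto T_h/h$ has the density \eqref{eq:error} for every $h>0$. Writing $\mathcal L$ for the law of a process, we conclude that processes with the laws
\[
\frac{\mathcal L(\bm S^*)+\mu^-}{1+\kappa}\qquad\text{and}\qquad\frac{\mathcal L(\tilde{\bm S}^*)+\mu^+}{1+\kappa}
\]
are related by $\sim$.

Add $\hat Ct$ to each of them, where $\hat C$ is an independent copy of $C$, and call the results $\bm T$ and $\tilde{\bm T}$. By symmetry of $\hat C$ we still have $\bm T\sim\tilde{\bm T}$, and now $\tilde T_0'\ne0$ a.s. Both processes lie in $\mathcal S(c_0K+1)$. Finally choose $\eps$ so small that $\kappa\le1/k$ and $6\eps\le1/k$. The bounds for (a) and (b) then follow from Lemma \ref{lem:approx}.
\end{proof}

To pass from $\bm Y\in\mathcal S$ to a generator, take $U$ independent and uniform on $[0,2\pi]$, and put
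\begin{equation}\label{eq:cos}
Z_t:=1+\tfrac12\cos(U+Y_t).
\end{equation}
Modulo $2\pi$, the rv $U+Y_t$ is uniform and independent of $\bm Y$. So $\bm Z$ is a stationary generator. Replacing $U$ by $-U$ shows that the law of $(Z_0,Z_h)$ depends only on that of $|Y_h|$. Hence \emph{processes $\bm Y\sim\tilde{\bm Y}$ generate stationary $2$-twins.} By the mean value theorem, a.s.
\begin{equation}\label{eq:chain}
\Delta_hZ(0)=-\tfrac12\bigl(\sin U+o(1)\bigr)\,\Delta_hY(0)\qquad\text{as }h\to0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
The class $\mathcal S$ and the relation $\sim$ are preserved by mixtures and by a.s.\ locally uniform limits. They are also preserved by composition of independent processes, as one sees by conditioning on the inner process.

We define pairs $\bm T^n\sim\tilde{\bm T}^n$, independent over $n$, together with numbers $\Lambda_n$ and $h_n$. Start with $\Lambda_0:=h_0:=1$. For $n\ge1$ choose an integer $k_n\ge2^{n+2}\Lambda_{n-1}/h_{n-1}$. The rv $M_n:=\lfloor W/(2c\Lambda_{n-1})\rfloor$ has infinite mean, so there is an integer $k_n'$ with
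\[
m_n:=E\bigl(M_n1_{\{k_n\le M_n\le k_n'\}}\bigr)\ge2^{n+3}.
\]
Draw $K_n$ with $P(K_n=k)=kP(M_n=k)/m_n$ for $k_n\le k\le k_n'$. Given $K_n=k$, take $\bm T^n,\tilde{\bm T}^n$ from Lemma \ref{lem:exact}. Put
\[
\bm Y^n:=\bm T^1\circ\dots\circ\bm T^n,\qquad\tilde{\bm Y}^n:=\tilde{\bm T}^1\circ\dots\circ\tilde{\bm T}^n,\qquad\Lambda_n:=ck_n'\Lambda_{n-1}.
\]
Then $\bm Y^n\sim\tilde{\bm Y}^n$ in $\mathcal S(\Lambda_n)$. The derivative of $\tilde{\bm Y}^n$ at $0$ is $D_n:=\prod_{j\le n}(\tilde T^j)_0'$. Choose $h_n\in(0,h_{n-1}/2]$ with
\begin{equation}\label{eq:hn}
P\bigl(|\Delta_{\pm h_n}\tilde Y^n(0)-D_n|>2^{-n}\bigr)\le2^{-n}\qquad\text{for both signs}.
\end{equation}
Since $K_n\ge2^{n+2}$, a.s.\ the events (a) and (b), with $k=K_n$, occur at all but finitely many levels $n$.

\emph{The smooth process.} By (a), the $\bm T^n$ are eventually linear, and the product of their slopes converges. So $\bm Y^n$ converges locally uniformly to a process $\bm Y$, each of whose paths is a finite composition of $C^\infty$ functions, and $Y_0'=\prod_n(T^n)_0'$.

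Note that $\prod_n(1+1/k_n)<2$. If (a) never fails, then $|Y_0'|<2$. If it fails for the last time at level $n$, then $|Y_0'|\le2c\Lambda_{n-1}K_n$. For $x\ge2$ we obtain
\[
P(|Y_0'|>x)\le\sum_n\ \sum_{k:\,2c\Lambda_{n-1}k>x}\frac{kP(M_n=k)}{m_n}\cdot\frac5k\le\sum_n\frac5{m_n}P(W>x)\le\frac58P(W>x).
\]
The generator \eqref{eq:cos} satisfies $Z_0\le3/2$ and $|Z_0'/Z_0|\le|Y_0'|$. Thus (i) follows from \eqref{eq:slope}.

\emph{The rough process.} By (b), a.s.\ for all large $n$ and all $t$,
\[
|\tilde Y^{n+1}_t-\tilde Y^n_t|\le\Lambda_n(1+|t|)/k_{n+1}\le2^{-n-3}h_n(1+|t|).
\]
So $\tilde{\bm Y}^n$ converges locally uniformly to a process $\tilde{\bm Y}\sim\bm Y$, and eventually $|\tilde Y_t-\tilde Y^n_t|\le2^{-n}h_n$ for $|t|\le1$. Together with \eqref{eq:hn}, this gives $\Delta_{\pm h_n}\tilde Y(0)-D_n\to0$ a.s.

The factors of $(-1)^nD_n=\prod_{j\le n}\bigl(-(\tilde T^j)_0'\bigr)$ are non-zero, and by (b) they are eventually within $2^{-j}$ of $1$. Hence $(-1)^n\Delta_{\pm h_n}\tilde Y(0)$ converges a.s.\ to a finite non-zero limit. By \eqref{eq:chain} and stationarity, the generator built from $\tilde{\bm Y}$ has the same property at each $t$. So does the corresponding process $\bm Z^*$, and (ii) follows from \eqref{eq:local}.

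Finally, $\bfeta$ is a.s.\ differentiable at each point by Proposition \ref{prop:local}, so its $2$-twin $\teta$ is differentiable in distribution. By (ii), the difference quotients of $\teta$ have different limits along even and odd $n$, so they do not converge in probability.
\end{proof}

If tails of order $1/x$ are acceptable, a pair with the last property of Theorem \ref{thm:prob} can be written down explicitly.

\begin{exam}
Let $\bm L$ be a two-sided standard symmetric Cauchy process and $\mu$ the Cantor measure on $[0,1]$. Put
\[
Y_t:=tL_1,\qquad\tilde Y_t:=\int(L_{x+t}-L_x)\,\mu(dx).
\]
The paths of $\bm L$ are locally bounded with countably many discontinuities, and $\mu$ has no atoms. By dominated convergence $\tilde{\bm Y}$ is continuous, and so $\tilde{\bm Y}\in\mathcal S$.

For $h\ne0$ we have $\tilde Y_h/h=\int k_h\,dL$, where $k_h(u)$ is the $\mu$-measure of the interval between $u-h$ and $u$, divided by $|h|$. A stochastic integral $\int k\,dL$ is Cauchy distributed with scale $\|k\|_{L^1}$. As $k_h$ is a probability density, $\tilde Y_h=_DY_h$ for every $h$. Thus \eqref{eq:cos} yields stationary $2$-twins, the first with the real analytic generator $1+\frac12\cos(U+tL_1)$.

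Since $\mu$ is singular, $k_{h'}\to0$ almost everywhere as $h'\to0$. Hence, for every fixed $h$, the Cauchy rv $\tilde Y_h/h-\tilde Y_{h'}/h'$ has scale
\[
\|k_h-k_{h'}\|_{L^1}=2-2\int\min(k_h,k_{h'})\,du\to2\qquad\text{as }h'\to0.
\]
So $\tilde Y_h/h$ does not converge in probability from either side. By \eqref{eq:chain}, stationarity and Proposition \ref{prop:local}, the second twin is not differentiable in probability at any point.
\end{exam}

\begin{thebibliography}{99}

\bibitem[Aulbach et~al.(2013)]{afh}
Aulbach, S., Falk, M. and Hofmann, M. (2013). On max-stable processes and the functional $D$-norm. \emph{Extremes} \textbf{16}, 255--283.

\bibitem[Aulbach et~al.(2015)]{afhz}
Aulbach, S., Falk, M., Hofmann, M. and Zott, M. (2015). Max-stable processes and the functional $D$-norm revisited. \emph{Extremes} \textbf{18}, 191--212. Numbering as in arXiv:1303.2452.

\bibitem[Bogdanov et~al.(2016)]{bivw}
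Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In \emph{Advances in Cryptology -- CRYPTO 2016}. Springer.

\bibitem[de~Haan(1984)]{dehaan}
de Haan, L. (1984). A spectral representation for max-stable processes. \emph{Ann. Probab.} \textbf{12}, 1194--1204.

\bibitem[Dombry et~al.(2016)]{deo}
Dombry, C., Engelke, S. and Oesting, M. (2016). Exact simulation of max-stable processes. \emph{Biometrika} \textbf{103}, 303--317. Numbering as in arXiv:1506.04430.

\bibitem[Dombry and \'Eyi-Minko(2013)]{dem}
Dombry, C. and \'Eyi-Minko, F. (2013). Regular conditional distributions of continuous max-infinitely divisible random fields. \emph{Electron. J. Probab.} \textbf{18}, no.~7.

\bibitem[F\"ollmer et~al.(2000)]{fwy}
F\"ollmer, H., Wu, C.-T. and Yor, M. (2000). On weak Brownian motions of arbitrary order. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{36}, 447--487.

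\bibitem[Genton et~al.(2011)]{gms}
Genton, M.~G., Ma, Y. and Sang, H. (2011). On the likelihood function of Gaussian max-stable processes. \emph{Biometrika} \textbf{98}, 481--488.

\bibitem[Gilat(1972)]{gilat}
Gilat, D. (1972). Convergence in distribution, convergence in probability and almost sure convergence of discrete martingales. \emph{Ann. Math. Statist.} \textbf{43}, 1374--1379.

\bibitem[Gin\'e et~al.(1990)]{ghv}
Gin\'e, E., Hahn, M.~G. and Vatan, P. (1990). Max-infinitely divisible and max-stable sample continuous processes. \emph{Probab. Theory Related Fields} \textbf{87}, 139--165.

\bibitem[Nisan and Szegedy(1994)]{ns}
Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} \textbf{4}, 301--313.

\bibitem[Padoan et~al.(2010)]{prs}
Padoan, S.~A., Ribatet, M. and Sisson, S.~A. (2010). Likelihood-based inference for max-stable processes. \emph{J. Amer. Statist. Assoc.} \textbf{105}, 263--277.

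\bibitem[Pitman(2015)]{pitman}
Pitman, J. (2015). Martingale marginals do not always determine convergence. In \emph{S\'eminaire de Probabilit\'es XLVII}, Lecture Notes in Math. \textbf{2137}. Springer.

\bibitem[Strokorb et~al.(2014)]{sbs}
Strokorb, K., Ballani, F. and Schlather, M. (2014). Systematic co-occurrence of tail correlation functions among max-stable processes. arXiv:1402.4632.

\end{thebibliography}

\end{document}
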